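# On the limits of universal sampling formulas for nonlinear control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short the intervals of a sampling formula must be if it is to preserve stability for a whole class of nonlinear loops. For globally Lipschitz, globally exponentially stable loops with overshoot $M_1>1$, decay rate $\lambda$ and large Lipschitz constant $L$, the largest interval that is safe for all of them is $M_1^{-L/(2\lambda)}$, up to powers of $L$. For globally exponentially stable polynomial loops of degree $d\ge2$, the self-triggered interval $\exp(-\nu(1+\|x\|^{d-1}))$ suffices for a loop-dependent constant $\nu$. The power $d-1$ cannot be lowered in general, even by event triggering. For polynomial loops that are globally asymptotically and locally exponentially stable, no continuous formula with finitely many tuning parameters can ensure global ultimate boundedness for all of them.

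## 1 Introduction

A digital controller holds its output between updates. An event-triggered controller updates when a measured error reaches a threshold [1], and a self-triggered controller computes the next update time from the last sample $x_k$. Tiberi and Johansson [2] proposed a single self-triggered formula for uncertain exponentially stable loops,

$$t_{k+1}=t_k+\frac1{\nu_1}\ln\Big(1+\frac{\nu_0}{\nu_2\|x_k\|+\nu_3}\Big),\tag{1}$$

in which only the constants $\nu_i$ depend on the loop. They observe that for polynomial systems its guarantee is only semiglobal. They also remark, without proving an impossibility result, that asymptotically stable loops have no such formula. In both cases they replace constants by loop-dependent functions. This raises the question studied here: *which classes of loops have a universal sampling formula, and how long can its intervals be?*

The results we know give sufficient rates. Fast sampling yields semiglobal practical stability [3], and it preserves exponential stability under Lipschitz conditions [4], [5]. The textbook converse Lyapunov function [6, Thm. 4.14] propagates errors over a horizon longer than $(\ln M_1)/\lambda$, which leads to periods with the exponential factor $M_1^{-L/\lambda}$ at best. Anta and Tabuada [7] obtain power laws in $\|x_k\|$ for homogeneous and polynomial loops that are input-to-state stable with respect to measurement errors. Proskurnikov and Mazo [8] replace that hypothesis by a known control Lyapunov function.

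On the negative side, Teel and Hespanha [9] showed that arbitrarily small decaying disturbances can destabilize a globally exponentially stable system. Zhao, Zhao and Gan [10] recently proved that polynomial Lyapunov functions may need degree $\exp(\Theta(L/\lambda))$. The first result is qualitative, and the second limits certificates rather than samplers.

In this note we prove upper and lower bounds on the sampling rate itself. For Lipschitz loops we halve the converse-Lyapunov exponent and show that the new exponent is exact. For exponentially stable polynomial loops we give a global formula and show that its power of $\|x\|$ is optimal in every degree. For asymptotically stable polynomial loops we prove the remark of [2] in a strong form. To our knowledge these results are new. The lower bounds are worst-case statements, attained by explicit systems. All proofs are in the Appendix.

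## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_r$ for the closed ball of radius $r$ about the origin, $\|w\|_\infty$ for the supremum norm of a signal, and $a_+=\max\{a,0\}$. We identify $\mathbb C$ with $\mathbb R^2$.

A *sampling sequence* $0=t_0<t_1<\cdots$ has no finite accumulation point. We put $h_k=t_{k+1}-t_k$ and $x_k=x(t_k)$. A system is globally uniformly ultimately bounded (GUUB) if there is $b$ such that, for every $r$, all solutions from $\mathcal B_r$ lie in $\mathcal B_b$ after a time depending only on $r$.

We use one elementary inequality. Let $I$ be an interval of length $\ell$, and let a continuous $\gamma:I\to\mathbb C$ satisfy $|\gamma(t)-\gamma(t')|\ge c|t-t'|$. Then for every constant $u$,

$$\int_I|\gamma-u|^2\ \ge\ \frac1{2\ell}\iint_{I\times I}|\gamma(t)-\gamma(t')|^2\,dt\,dt'\ \ge\ \frac{c^2\ell^3}{12}.\tag{2}$$

## 3 System architecture

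As in [2], the plant is $\dot\xi=f(\eta,\xi,u,w)$. The parameter $\eta$ takes values in a compact set and may be taken either constant or measurable in time. The disturbance is measurable with $\|w\|_\infty\le\bar w$. The map $f$ is continuous, and locally Lipschitz in $(\xi,u,w)$ uniformly in $\eta$. A locally Lipschitz feedback $\kappa$ gives the continuous loop

$$\dot\xi=F(\eta,\xi,w):=f(\eta,\xi,\kappa(\xi),w),\qquad F(\eta,0,0)=0,\tag{3}$$

and the sampled loop

$$\dot x=f(\eta,x,\kappa(x_k),w),\qquad t\in[t_k,t_{k+1}).\tag{4}$$

We call the loop *exponentially stable* if all solutions of (3), from all initial times and states, satisfy

$$\|\xi(t)\|\le M_1e^{-\lambda(t-t')}\|\xi(t')\|+M_2\|w\|_\infty,\qquad t\ge t',\tag{5}$$

with constants $M_1\ge1$, $M_2\ge0$ and $\lambda>0$. We assume neither a known Lyapunov function nor any tolerance to measurement errors.

## 4 Motivating example

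Let $n\ge1$ be an integer. Consider the plant of degree $d=n+1$, with state $(z,y,s)\in\mathbb C\times\mathbb R\times\mathbb R$,

$$\begin{aligned}n\dot z&=\big(-1+i+(3+i)y^n\big)z,\\ n\dot y&=(\operatorname{Re}z^n-2)\,y+p,\qquad p=u-s,\\ \dot s&=-s+w.\end{aligned}\tag{6}$$

The feedback $u=s$ cancels a measured load. It is linear, it enters through a constant input vector, and we shall prove that the loop satisfies (5). For $n=1$ the plant is quadratic, so one might expect a suitable tuning of (1) to work globally.

It does not, and the reason can be seen informally. The variable $y$ is strongly damped while $\operatorname{Re}z^n$ is large and negative, and strongly amplified while it is large and positive. In the continuous loop, $y$ soon becomes so small in the first phase that it cannot recover in the second. A hold error puts a floor under $y$. Then $y$ recovers on every turn and drives $z$ outward along a spiral.

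This sensitivity is familiar from delayed loss of stability [11]. A spiral on which growth is proportional to the angle swept also underlies the planar example of [10], where that angle is at most $\pi$. Here the hold error controls how fast the angle grows.

## 5 Universal sampling formulas and their limits

### 5.1 Lipschitz systems: the exact exponent

Both positive results rest on a robustness margin. We obtain it by comparing a perturbed trajectory with the nominal one through its *midpoint*, so that errors grow over only half of the horizon.

**Lemma 5.1.** *Assume (5). Let $F(\eta,\cdot,w)$ be $\hat L(r)$-Lipschitz on $\mathcal B_r$, with $\hat L$ nondecreasing. Choose $T>0$ and $q$ with $M_1e^{-\lambda T}<q<1$, and put*

$$A=M_1+1,\qquad \chi=\frac{q-M_1e^{-\lambda T}}3,\qquad \varepsilon(r)=\frac{2\chi}{TA(A+1)}\exp\Big(-\frac T2\,\hat L(2Ar/q)\Big).$$

*Let $x$ be locally absolutely continuous on $[0,t^*)$, with*

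$$\|\dot x-F(\eta,x,w)\|\le\varepsilon(\|x\|)\,(\|x\|+\|w\|_\infty)\quad\text{a.e.}$$

*Then, on $[0,t^*)$,*

$$\|x(t)\|\le\frac Aq\,q^{t/T}\|x(0)\|+A\max\{1,M_2/\chi\}\,\|w\|_\infty.$$

Let $\mathcal S(L,M_1,\lambda)$ be the class of disturbance-free loops, of any dimension, that satisfy (5) and, for all $\eta,x,x'$,

$$\|F(\eta,x)-F(\eta,x')\|\le L\|x-x'\|,\qquad \|f(\eta,x,\kappa(x'))-F(\eta,x)\|\le L\|x-x'\|.$$

Let $h^*(L,M_1,\lambda)$ be the supremum of the numbers $h$ such that $x(t)\to0$ for every loop in the class, every initial state and every sampling sequence with all $h_k\le h$.

**Theorem 5.1.** *Fix $M_1>1$ and $\lambda>0$. There are $c,C>0$ such that the following holds for all sufficiently large $L$.*

*(a) If all $h_k\le cL^{-3}M_1^{-L/(2\lambda)}$, then every loop in $\mathcal S(L,M_1,\lambda)$ remains globally exponentially stable under sampling.*

*(b) The class contains a loop in $\mathbb R^3$, without uncertain parameters, that has divergent solutions starting arbitrarily near the origin whenever*

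$$CL^{1/2}M_1^{-L/(2\lambda)}\le h_k\le L^{-2}\quad\text{for all }k.$$

*In particular,*

$$\lim_{L\to\infty}\frac1L\ln\frac1{h^*(L,M_1,\lambda)}=\frac{\ln M_1}{2\lambda}.$$

Thus no choice of Lyapunov function can improve this exponent unless more is known about the loop. Any overshoot $M_1>1$, however slight, makes the dependence on $L$ exponential.

### 5.2 Global analysis: exponentially stable polynomial systems

We call a loop *polynomial of degree at most $d$* if $f$ is polynomial in $(\xi,u,w)$ with coefficients continuous in $\eta$, the feedback $\kappa$ is polynomial, and $F$ has degree at most $d$ in $\xi$.

**Theorem 5.2.** *Let a polynomial loop of degree at most $d$, where $d\ge2$, satisfy (5), and let $0<\mu<\lambda$. There are $\nu,M_1',M_2'>0$ such that the self-triggered sampler*

$$t_{k+1}=t_k+\exp\big(-\nu(1+\|x_k\|^{d-1})\big)\tag{7}$$

*ensures, for all $x_0$, $\eta$ and $w$,*

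$$\|x(t)\|\le M_1'e^{-\mu t}\|x_0\|+M_2'\|w\|_\infty .\tag{8}$$

*The intervals are bounded below by some $h_{\min}(\|x_0\|)>0$. Estimate (8) also holds for every sampling sequence whose intervals are at most those in (7).*

So one tuning constant gives GUUB, and gives global exponential stability when $w=0$. The intervals are far shorter than a power law would prescribe. The next result shows that this cannot be avoided, however the sampling instants are generated.

**Theorem 5.3.** *Let $d\ge2$ and $n=d-1$.*

*(a) The plant (6) with $u=s$ satisfies (5) with $\lambda=1/(2n)$ and $M_2=1$.*

*(b) There is $r_0$, depending only on $d$, with the following property. Let $w=0$, $r\ge r_0$ and $x_0=(re^{-i\pi/(3n)},0,1)$. Suppose that the sampled solution is bounded for some sampling sequence. Then there are $R\ge r$ and a time interval $I$ of length $1/8$ such that $R/2\le\|x(t)\|\le540R$ on $I$, and every subinterval of $I$ of length*

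$$\exp\big(-R^{d-1}/(150n)\big)$$

*contains a sampling instant.*

*(c) If $p=u-s$ is replaced by $p=(u-s)^2$, then (a) still holds, and (b) holds for every input that is constant between sampling instants, whatever values it takes.*

Put $c_d=1/(300n\cdot540^n)$. By (b), any sampler for (6) that satisfies $h_k\ge\exp(-c_d\|x_k\|^{d-1})$ outside some ball has unbounded solutions. Hence (7) is optimal up to the value of $\nu$. By (c), for a plant that is quadratic in the input, redesigning the held values does not help either.

### 5.3 Global analysis: asymptotically stable polynomial systems

We now keep the overshoot bound and local exponential stability, and give up only the global decay rate.

**Theorem 5.4.** *There are a disturbance-free polynomial plant of degree nine in $\mathbb R^7$, with a constant parameter $\eta\in[0,1]$, and a linear feedback, with the following properties.*

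*(a) For every $\eta$, the continuous loop is locally exponentially stable and satisfies $\|\xi(t)\|\le3\|\xi(0)\|$. For every irrational $\eta$, it is globally asymptotically stable.*

*(b) For every nonincreasing $\tau:[0,\infty)\to(0,\infty)$, there are an irrational $\eta$ and initial states $x_0$ of arbitrarily large norm with the following property. If the input is constant between sampling instants, and $h_k\ge\tau(\|x_k\|)$ whenever $\|x_k\|\ge\|x_0\|$, then $\|x(t)\|\ge\|x_0\|$ for all $t\ge0$.*

Consider any formula $h_k=H(x_k,\nu)$, with $H$ positive and continuous and with tuning vector $\nu\in(0,\infty)^m$. Put

$$\tau(r)=\min\big\{H(x,\nu):\ \|x\|\le r,\ \nu\in[(1+r)^{-1},1+r]^m\big\}.$$

Each fixed tuning satisfies $H(x,\nu)\ge\tau(\|x\|)$ outside a ball. Theorem 5.4 therefore gives one globally asymptotically stable loop for which *every* tuning fails to give GUUB, even if $\eta$ is known exactly. The passage from tuning constants to tuning functions in [2] is thus necessary.

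Irrational parameters were used earlier to rule out analytic Lyapunov functions [12, Prop. 5.2], and stability of polynomial systems is now known to be undecidable [13], [14]. Theorem 5.4 concerns a different obstruction, which remains when stability is already known.

## 6 Motivating example revisited

The preceding bounds also show how fast the region of attraction grows as a fixed period tends to zero.

**Corollary 6.1.** *Let $w=0$ and $h_k\equiv h$, with $h$ sufficiently small. For each loop in Theorem 5.2, all solutions from a ball of radius $c(\ln(1/h))^{1/(d-1)}$ converge to zero. For (6), some solution from a ball of radius $C(\ln(1/h))^{1/(d-1)}$ is unbounded. The positive constants $c,C$ do not depend on $h$.*

Table 1 lists the consequences for the quadratic case of (6). For the Lebesgue rule [1], which samples when $\|x-x_k\|=\delta$, the bound on $h_k$ follows from $\|\dot x\|\le C(1+\delta+\|x_k\|)^2$.

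| Sampling rule | Interval at large $r=\Vert x_k\Vert$ | Outcome for $w=0$ |
|---|---|---|
| Periodic, any period | constant | unbounded solutions |
| Formula (1), any tuning | $\sim c/r$ | unbounded solutions |
| Lebesgue event rule, any $\delta$ | $\ge c/r^2$ | unbounded solutions |
| Any power law | $\ge c/r^N$ | unbounded solutions |
| Formula (7), $\nu$ large | $e^{-\nu(1+r)}$ | global exponential stability |

*Table 1: Plant (6) with $n=1$. The outcomes follow from Theorems 5.2 and 5.3.*

The global analysis in [2] presupposes that the loop tolerates additive perturbations of some fixed size $\delta$. This does not follow from (5). For (6), a constant $p=\delta>0$ violates inequality (13) below when $r$ is large, and so produces unbounded solutions.

## 7 Conclusions

Exponentially stable Lipschitz loops and exponentially stable polynomial loops both have universal sampling formulas. In the worst case their rates are exponential, with exponent asymptotic to $L\ln M_1/(2\lambda)$ in the first class and of order $\|x\|^{d-1}$ in the second. Without a global decay rate, no finitely tuned continuous formula covers all polynomial loops, even of fixed dimension and degree.

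We have not determined the power of $L$ in Theorem 5.1, nor whether a power law always suffices for planar exponentially stable polynomial loops. Our bounds for arbitrary held values, in Theorems 5.3(c) and 5.4, use plants that are quadratic in the input. For the control-affine plant (6), the bound concerns the given feedback.

## Appendix

### Proof of Lemma 5.1

Fix $W>\|w\|_\infty$ and put $b=\max\{1,M_2/\chi\}W$. Suppose that $r=\|x(t')\|\ge b$, and that $qr\le\|x\|\le Ar$ on an interval $[t',t]$ of length at most $T$. On this interval $\|\dot x-F\|\le\varepsilon(qr)(A+1)r$.

Let $\xi$ solve (3), with the same $\eta$ and $w$, and agree with $x$ at time $(t'+t)/2$. While $\xi\in\mathcal B_{2Ar}$, Gronwall's inequality, applied forward and backward in time, gives

$$\|x-\xi\|\le\frac T2\,\varepsilon(qr)(A+1)r\,e^{T\hat L(2Ar)/2}=\frac{\chi r}A .$$

Thus $\xi$ cannot leave that ball, and the estimate holds on all of $[t',t]$. By (5),

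$$\|x(t)\|\le\frac{\chi r}A+M_1e^{-\lambda(t-t')}\Big(r+\frac{\chi r}A\Big)+M_2W\le\big(M_1e^{-\lambda(t-t')}+2\chi\big)r.$$

The right side is less than $Ar$, and is less than $qr$ when $t-t'=T$. So, starting from any value $r\ge b$, the norm stays below $Ar$ until it reaches $qr$. This takes less than $T$, unless $t^*$ comes first.

Apply this repeatedly from time $0$. Stage $j=0,1,\dots$ starts with norm $q^j\|x(0)\|$ and ends before $(j+1)T$. During that stage,

$$\|x(t)\|\le Aq^j\|x(0)\|\le(A/q)\,q^{t/T}\|x(0)\|.$$

Once the norm is below $b$, the same argument applied at each return to $b$ keeps it below $Ab$. Finally let $W\downarrow\|w\|_\infty$. ∎

### Proof of Theorem 5.1

**(a)** Let $h_k\le h\le1/(4L)$ and $g=x_k-x$. From $\|\dot x\|\le L\|x_k\|+2L\|g\|$ we get

$$\|g\|\le\tfrac12(e^{2Lh}-1)\|x_k\|\le2Lh\|x_k\|\le\tfrac12\|x_k\|.$$

Hence $\|x_k\|\le2\|x\|$ and $\|\dot x-F\|\le4L^2h\|x\|$.

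In Lemma 5.1 take $\hat L\equiv L$, $T=(\ln M_1)/\lambda+2/L$ and $q=(1+e^{-2\lambda/L})/2$. For large $L$ we have $\chi\ge\lambda/(6L)$, and therefore $\varepsilon\ge4cL^{-1}M_1^{-L/(2\lambda)}$ for some $c=c(M_1,\lambda)>0$. The lemma applies when $4L^2h\le\varepsilon$, which proves (a).

**(b)** Put $a=L^{-1/2}$. For $K\in[L/2,L]$ and $\epsilon\in(0,a]$, both chosen below, define

$$b(\phi)=(\lambda+1/L)(1-|\phi|/a)_+,\qquad G(\phi)=K\min\{|\phi|+\epsilon,\ (3a-|\phi|)_+\}.$$

For $(z,y)\in\mathbb C\times\mathbb R$, $u\in\mathbb C$ and $\phi=y/|z|$, consider

$$\dot z=(i-\lambda+b(\phi))z,\qquad \dot y=(-\lambda+b(\phi))y+|z|G(\phi)-|u-z|,$$

where $b=G=0$ if $z=0$. The feedback is $\kappa=z$. For $z\ne0$,

$$\dot\phi=G(\phi)-|u-z|/|z|.\tag{9}$$

*Lipschitz constants.* The second inequality defining $\mathcal S$ holds with constant $1$. The continuous maps $b(\phi)z$ and $b(\phi)y$ vanish outside the cone $|y|\le a|z|$, on which $\|\nabla\phi\|\le2/|z|$. Their Lipschitz constants are thus at most $C_1/a$ and $C_1$, where $C_1=3(\lambda+1)$. The function

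$$|z|G(\phi)=K\min\{|y|+\epsilon|z|,\ (3a|z|-|y|)_+\}$$

has Lipschitz constant at most $K\sqrt{1+9a^2}\le K+5$. So $F$ has Lipschitz constant at most

$$1+\lambda+\sqrt{C_1^2L+(K+5+C_1)^2}\le K+C_2,$$

where $C_2$ depends only on $\lambda$. Choose $K=L-C_2$.

*The continuous loop.* Put

$$T_*=\frac{\ln M_1-5/L}{\lambda+1/L},\qquad \epsilon=\frac a{e^{KT_*/2}-1}.$$

Since $KT_*/2=L\ln M_1/(2\lambda)+O(1)$, for large $L$ we have $\epsilon\le a$ and $8K\epsilon\le CL^{1/2}M_1^{-L/(2\lambda)}$.

When $u=z$, (9) shows that $\phi$ is nondecreasing. It spends time at most $(2/K)\ln(1+a/\epsilon)=T_*$ in $(-a,a)$. Hence $|z(t)|\le M_1e^{-5/L}e^{-\lambda t}|z(0)|$. Moreover, $\phi$ either is constant or stays in $[-3a,3a]$. Since $\|\xi\|=|z|\sqrt{1+\phi^2}$ and $\sqrt{1+9a^2}\le e^{5/L}$, (5) follows. It is immediate when $z=0$.

*The sampled loop.* Let $8K\epsilon\le h_k\le L^{-2}$, $y(0)=0$ and $z(0)\ne0$. Write $\tau=t-t_k$. The argument of $z$ has speed one, and $|b-\lambda|\le\lambda+1$. Therefore

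$$\tau/2\le\sin\tau\le|z_k-z|/|z|\le C_3\tau,$$

where $C_3$ depends only on $\lambda$.

The continuous function $\bar\phi=\tau(h_k-\tau)/4$ is a supersolution of (9), because

$$G(\bar\phi)-\frac\tau2\le\frac{Kh_k^2}{16}+K\epsilon-\frac\tau2\le\frac{h_k}4-\frac\tau2=\dot{\bar\phi}.$$

For large $L$, the constant $-C_3/(KL^2)$ is a subsolution. By comparison, $|\phi|=O(L^{-3})$ for all time. Consequently

$$\frac d{dt}\ln|z|=\frac1L-O(L^{-5/2})\ge\frac1{2L},$$

and the solution diverges. Parts (a) and (b) together give the limit. ∎

### Proof of Theorem 5.2

Let $n=d-1$ and $W=\|w\|_\infty$. Choose $T$ with $M_1e^{-\lambda T}<q:=e^{-\mu T}$. We can take $\hat L(r)=C(1+r^n)$, so the margin in Lemma 5.1 satisfies $\varepsilon(r)\ge e^{-\nu_*(1+r^n)}$ for some $\nu_*$.

Write $r=\|x_k\|$ and $g=x_k-x$. Since $f$ and $\kappa$ are polynomial and $F(\eta,0,0)=0$, there is a polynomial $\Lambda=\Lambda(r)\ge1$ such that, whenever $\|g\|\le1$,

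$$\|\dot x\|\le\Lambda\cdot(r+W+\|g\|),\qquad\|\dot x-F(\eta,x,w)\|\le\Lambda\|g\|.$$

As $n\ge1$, we can choose $\nu$ so that $h=e^{-\nu(1+r^n)}$ satisfies, for all $r\ge0$,

$$4\Lambda h\cdot(1+r+\bar w)\le1,\qquad4\Lambda^2h\le\varepsilon(r+1).$$

If $h_k\le h$, Gronwall's inequality gives, throughout the hold interval,

$$\|g\|\le(e^{\Lambda h}-1)(r+W)\le2\Lambda h\cdot(r+W)\le\tfrac12\min\{1,r+W\}.$$

In particular $\|x\|\le r+1$ and $r+W\le2(\|x\|+W)$. Hence

$$\|\dot x-F\|\le4\Lambda^2h\cdot(\|x\|+W)\le\varepsilon(\|x\|)(\|x\|+W).$$

Lemma 5.1 now gives (8) for as long as the intervals obey this bound. Under (7), the resulting bound on $\|x_k\|$ yields $h_{\min}>0$, so $t_k\to\infty$. ∎

### Proof of Theorem 5.3

Put $Z=z^n=\rho e^{i\theta}$, $X=\operatorname{Re}Z$, $Y=y^n$, $\alpha=-1+i$ and $\beta=3+i$. Then

$$\dot Z=(\alpha+\beta Y)Z,\qquad\dot Y=(X-2)Y+y^{n-1}p.\tag{10}$$

For $Z\neq0$ this gives

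$$\dot\rho=(3Y-1)\rho,\qquad\dot\theta=1+Y,\qquad\frac d{dt}\ln\rho=3\dot\theta-4.\tag{11}$$

**(a)** Here $p=0$ and $|s(t)|\le e^{-t}|s(0)|+\|w\|_\infty$. After taking $n$-th roots, it suffices to prove

$$\rho(t)+|Y(t)|\le Ce^{-t/2}\big(\rho(0)+|Y(0)|\big)$$

with an absolute constant $C$. The sign of $Y$ is invariant, and we distinguish three cases.

*Case $Y(0)\le0$.* The function $V=|Y|+\rho/3$ satisfies

$$\dot V=(X-\rho)|Y|-2|Y|-\rho/3\le-V.$$

*Case $Y(0)>\rho(0)$.* Let $V=Y-\operatorname{Re}(Z/\beta)$. We have $|1/\beta|<1/3$ and $|\alpha/\beta|<1/2$. So while $\rho\le Y$,

$$\tfrac23Y\le V\le\tfrac43Y,\qquad\dot V=-2Y-\operatorname{Re}(\alpha Z/\beta)\le-\tfrac32Y\le-V.$$

Thus $\rho\le Y\le2Y(0)e^{-t}$ until the first time, if any, at which $\rho=Y$. From that time the next case applies.

*Case $0<Y(0)\le\rho(0)$.* Define

$$\psi=Y-\tfrac13+\ln(3Y),\qquad E=\frac\psi\rho-\sin\theta.$$

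Since $\dot\psi=(1+Y)(X-2)$, (11) gives

$$\dot E=-\frac{2(1+Y)+(3Y-1)\psi}\rho.$$

The factors $3Y-1$ and $\psi$ have the same sign. For $Y\in[1/6,2/3]$ we have $|\psi|<2$, and for all other $Y>0$ we have $|3Y-1|\ge(1+Y)/3$. The numerator is therefore at least $(1+Y)|\psi|/3$, and

$$\frac{dE}{d\theta}\le-\frac13|E+\sin\theta|.\tag{12}$$

Let $\Delta\ge0$ be the decrease of $E$ over a full turn of $\theta$. For every constant $E_0$ we have $\int_0^{2\pi}|E_0+\sin\theta|\,d\theta\ge4$, as one sees by pairing $\theta$ with $\theta+\pi$. So (12) gives $3\Delta\ge4-2\pi\Delta$, and hence $\Delta>2/5$.

Initially $\psi\le4Y\le4\rho$, so $E\le5$ at all times. This implies $\psi\le6\rho$, and thus $Y\le\frac13+6\rho$. During the first 18 turns, (11) gives $\rho\le e^{108\pi}\rho(0)$. The solution therefore completes these turns, at a time $t'\le36\pi$.

After $t'$ we have $E\le-2$, so $\psi\le-\rho$. Consequently $Y<1/3$ and $\rho$ decreases. If in addition $Y\ge1/6$, then $\rho\le-\psi\le\frac16+\ln2<1$, so $\dot Y\le-Y$. It follows that $Y\le1/6$ and $\dot\rho\le-\rho/2$ for $t\ge t'+\ln2$. Thus, for all $t\ge0$,

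$$\rho(t)\le\bar\rho(t):=C\rho(0)e^{-t/2}$$

with an absolute $C\ge1$.

Finally, suppose that $Y>7\bar\rho$ at some time. Then $7\rho<\frac13+6\rho$, so $\dot Y\le-Y$ and $Y/\bar\rho$ is decreasing at that time. Since $Y(0)\le\bar\rho(0)$, we conclude that $Y\le7\bar\rho$ always.

**(b) and (c).** Now $s=e^{-t}$. In both cases $p\ge0$, because in (b) $p=e^{-t_k}-e^{-t}$. Hence $y\ge0$, $\dot\theta\ge1$ and $\dot\rho\ge-\rho$.

A bounded solution exists for all time. Let $T_j$ be the time at which $\theta=2\pi j-\pi/3$, and put $\rho_j=\rho(T_j)$. Thus $T_0=0$ and $\rho_0=r^n$.

Call turn $j$ *fast* if $\theta(T_j+1/4)>2\pi j+\pi/3$. For a fast turn, $T_{j+1}-T_j\le\frac14+\frac{4\pi}3<5$, and (11) gives

$$\ln(\rho_{j+1}/\rho_j)\ge6\pi-1-\frac{16\pi}3>1.$$

By boundedness there is a first turn $j$ that is not fast. It satisfies $\rho_j\ge e^jr^n$ and $T_j\le5j\le5\ln\rho_j$. Put

$$R=\rho_j^{1/n}\ge r,\qquad I=[T_j,T_j+\tfrac18],\qquad J=[T_j,T_j+\tfrac14].$$

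On $J$ we have $\cos\theta\ge1/2$ and $e^{-1/4}\rho_j\le\rho\le e^{2\pi}\rho_j$. Also $\int_JY\le2\pi/3$. If $r_0\ge40$, then $X-2\ge\rho_j/3$ on $J$. Hence $\dot Y\ge\rho_jY/3$ and $n\dot y\ge p$ there. Integrating over the second half of $J$ and using Jensen's inequality,

$$\frac{2\pi}3\ge Y(T_j+\tfrac18)\int_0^{1/8}e^{\rho_jt/3}\,dt\ge\frac18\,Y(T_j+\tfrac18)\,e^{\rho_j/48}.$$

So $Y\le17e^{-\rho_j/48}$ on $I$. Together with the bounds on $\rho$, this gives $R/2\le\|x\|\le e^{2\pi}R+18\le540R$ on $I$. It also gives

$$\int_Ip\le n\,y(T_j+\tfrac18)\le17n\,e^{-\rho_j/(48n)}.\tag{13}$$

On $I$ we have $-\dot s\ge\sigma:=e^{-1/8}\rho_j^{-5}$. Suppose that a subinterval of length $\ell$ contains no sampling instant. In case (b), it contributes at least $\sigma\ell^2/2$ to $\int_Ip$. In case (c), it contributes at least $\sigma^2\ell^3/12$, by (2). Both quantities are at least $\rho_j^{-10}\ell^3/16$. For $\ell=e^{-\rho_j/(150n)}$, (13) would give

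$$e^{-\rho_j/(50n)}\le272\,n\,\rho_j^{10}\,e^{-\rho_j/(48n)}.$$

This is false for all $\rho_j\ge r_0^n$ once $r_0$ is large. ∎

### Proof of Theorem 5.4

The state is $(z,\omega,v)\in\mathbb C^2\times\mathbb R^2\times\mathbb R$, the input is $u\in\mathbb C$, and $\kappa=z_1$. Put $\zeta=(\operatorname{Im}z_1,\operatorname{Im}z_2)$ and

$$\sigma=-2-\|z\|^2-\|\omega\|^2+\big(1-(\|\omega\|^2-2)^2-v^2\big)\|\zeta\|^4.$$

The plant is

$$\dot z_j=(\sigma+i\omega_j)z_j,\qquad\dot\omega=\sigma\omega,\qquad\dot v=(\sigma-|u-z_1|^2)v+\omega_2-\eta\omega_1.$$

Let $m=\exp\int_0^t\sigma$, $S=\int_0^tm$ and $\Delta=\omega_2(0)-\eta\omega_1(0)$. Then

$$\omega=m\,\omega(0),\qquad z_j=m\,z_j(0)e^{i\omega_j(0)S},\qquad\frac d{dt}\frac vm=-|u-z_1|^2\,\frac vm+\Delta.\tag{14}$$

**(a)** Let $u=z_1$, so that $v=m\,(v(0)+\Delta t)$. On $\mathcal H=\{\|\zeta\|\le1\}$ we have $\sigma\le-1-\|z\|^2-\|\omega\|^2$. On the boundary of $\mathcal H$,

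$$\frac12\frac d{dt}\|\zeta\|^2\le\sigma+\|\omega\|\|z\|<0.$$

So $\mathcal H$ is forward invariant. Solutions starting in it have $m\le e^{-t}$, and they converge exponentially by (14). Since $\mathcal B_1\subset\mathcal H$, the origin is locally exponentially stable.

Next, $\sigma\ge0$ requires $1<\|\omega\|^2<3$, which implies $m\le\sqrt3$. Hence $|\omega_2-\eta\omega_1|\le\sqrt6\|\xi(0)\|$. Suppose that $|v|>\sqrt6\|\xi(0)\|$. Then either $|v|\ge1$ or the solution started in $\mathcal H$. In both cases $\sigma\le-1$, so $|v|$ is decreasing. Therefore $|v|\le\sqrt6\|\xi(0)\|$ always, and $\|\xi(t)\|^2\le(3+6)\|\xi(0)\|^2$.

Now let $\eta$ be irrational, and suppose that a solution never enters $\mathcal H$. Then $\|z\|>1$, so $m$ is bounded away from zero and $S\to\infty$. Since $v$ is bounded, $\Delta=0$. Also $\omega(0)\ne0$, for otherwise $\sigma\le-2$ always. So $\omega_2(0)/\omega_1(0)=\eta$. The phases in (14) are then dense in the torus, by Kronecker's theorem. Since $m$ is bounded, $\|\zeta\|<1$ at some time, which is a contradiction.

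**(b)** Let $a=P/Q\in(0,1)$ be a rational number in lowest terms. Take the initial state

$$z(0)=R\,(1,e^{i\pi/(2Q)}),\qquad\omega(0)=\sqrt{\frac2{1+a^2}}\,(1,a),\qquad v(0)=0.$$

The periodic function $\sin^2\varphi+\sin^2(a\varphi+\pi/(2Q))$ has no zero, since a zero would require an odd integer $2kP+1$ to be a multiple of $2Q$. Let $c_a>0$ be its minimum. By (14), $\|\zeta\|^2\ge c_am^2R^2$ for every input. Fix $R\ge Q\ge2$ with $\frac34c_a^2R^4>4+2R^2$.

Consider the maximal initial time interval on which $|v|\le1/2$. On it, $\sigma>0$ when $m=1$, and $\sigma<0$ when $m^2=3/2$. Thus $1\le m^2\le3/2$, and

$$\|x_0\|\le\|x(t)\|\le2R.$$

Every hold that begins in this interval lasts at least $\ell=\min\{1,\tau(2R)\}$. So each subinterval of length $2\ell$ contains one of length $\ell$ on which $u$ is constant.

We have $|z_1|\ge2$, and the argument of $z_1$ has speed in $[1,\sqrt3]$. Hence $|z_1(t)-z_1(t')|\ge|t-t'|$ for $|t-t'|\le1$. By (2), the integral of $|u-z_1|^2$ over any subinterval of length $2\ell$ is at least $\ell^3/12$. Variation of constants in (14) now gives

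$$\frac{|v|}m\le\frac{2\ell\,|\Delta|}{1-e^{-\ell^3/12}},\qquad|\Delta|\le\sqrt2\,|a-\eta|.$$

Therefore there is $\delta_a>0$, independent of the input, such that $|\eta-a|<\delta_a$ forces $|v|\le1/4$. The maximal interval is then $[0,\infty)$, and $\|x(t)\|\ge\|x_0\|\ge Q$ for all $t$.

For each $N$, the union of the intervals $(a-\delta_a,a+\delta_a)$ over all $a$ with $Q\ge N$ is open and dense in $[0,1]$. By Baire's theorem, some irrational $\eta$ belongs to all these unions. This $\eta$ has the required property. ∎

### Proof of Corollary 6.1

Suppose that $h\le\exp(-\nu(1+(M_1'\|x_0\|)^{d-1}))$. If (8) holds up to $t_k$, then $h$ is at most the interval in (7), and the proof of Theorem 5.2 extends (8) to $t_{k+1}$. Induction gives the first claim. By Theorem 5.3(b), the solution specified there is unbounded when $r\ge r_0$ and $r^n>150n\ln(1/h)$. This gives the second. ∎
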